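# Separability by Conjunctive Features with Few Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the framework of Kimelfeld and Ré for classifier engineering, the separability problem asks whether the labeled entities of a database can be separated by a linear classifier whose features are queries. They proved that this problem is coNP-complete for conjunctive queries, and $\Sigma_2^P$-complete when self joins are forbidden. We strengthen the latter theorem to a full classification by the number and arity of the relation symbols. Every case is polynomial, quasi-polynomial, NP-complete or $\Sigma_2^P$-complete, and the last of these arises already for binary relations. The central step concerns features with at most $m$ atoms of unbounded arity, with or without self joins. Barceló, Baumgartner, Dalmau and Kimelfeld asked whether separability by such features is NP-hard for some fixed $m$. We solve the problem in time $N^{O(\log^2 N)}$ for every fixed $m$, where $N$ is the input size, and show that it needs time $N^{\Omega(m\log N)}$ under the Exponential Time Hypothesis. Under that hypothesis, it is therefore neither NP-hard nor polynomial.

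**Keywords.** Separability; conjunctive queries; linear classifiers; quasi-polynomial time

## 1. INTRODUCTION

When a classifier is trained over a relational database, its features are computed by queries. A developer would like these queries to be simple, and to know in advance whether simple queries can account for the training examples. This paper studies the cost of answering that question when the joins of the queries are restricted.

### 1.1 Separability

Kimelfeld and Ré [10] formalized the question as the *separability* problem. The input is a database whose entities are labeled as positive or negative. The goal is to decide whether some sequence of queries from a given language yields feature vectors that a hyperplane separates according to the labels. For conjunctive queries (CQs), the problem is coNP-complete [10, Theorem 5.1]. For CQs without self joins, it is $\Sigma_2^P$-complete [10, Theorem 5.2], and it is polynomial over each fixed schema. The $\Sigma_2^P$-hardness proof uses an unbounded number of unary relation symbols and an unbounded number of symbols of arity four.

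The coNP upper bound rests on a pairwise test: with all CQs available, it suffices that each positive entity can be told apart from each negative one. This test fails once joins are restricted. Consider four card holders. The first has made only an ordinary purchase, the second a foreign purchase, and the third an online purchase. The fourth has made two purchases, one foreign and one online. Queries that access the purchase relation once distinguish every two of these holders. Yet no linear classifier over such queries separates the first and fourth from the other two. So we must understand the linear dependencies among the features, and there can be exponentially many features even with a single non-unary atom.

Barceló, Baumgartner, Dalmau and Kimelfeld [1] studied the language $\mathrm{CQ}[m]$ of CQs with at most $m$ atoms. For fixed $m$, they solved separability in time $2^{\mathrm{poly}(r)}\cdot\mathrm{poly}(N)$, where $r$ is the maximal arity and $N$ is the input size. They left the complexity for unbounded arity open, and in particular whether the problem is NP-hard for some $m$.

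### 1.2 Contribution

We give an algorithm for separability by $\mathrm{CQ}[m]$ that runs in time
$$N^{O(m\,\cdot\,\log(n+1)\,\cdot\,\log(2mr))},$$
where $n$ is the number of entities. It also constructs the features and the classifier. Under the Exponential Time Hypothesis (ETH), we prove a lower bound of $N^{\Omega(m\log N)}$ for every $m\ge1$. These bounds answer the question of Barceló et al., although their exponents still differ by a factor of $O(\log(2mr))$.

We then classify separability without self joins under every choice of bounds on three quantities: the number of unary symbols, the number of non-unary symbols, and the arity. The $\Sigma_2^P$-completeness theorem of Kimelfeld and Ré and their observation on fixed schemas are the two extreme cases of this classification.

### 1.3 Approach

Each way of matching the atoms of a query to database facts defines a most specific feature. We prove that every feature is a linear combination of common generalizations of polylogarithmically many such features. The proof compares the monomials of bounded-width monotone CNF formulas with those of the NOR function. For the lower bound, we use inclusion–exclusion over $2^\ell$ entities to express $\ell$ simultaneous requirements on a single query.

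### 1.4 Organization

Section 2 fixes notation, and Section 3 states the results. Section 4 proves the spanning theorem, which Section 5 turns into algorithms. The quasi-polynomial lower bounds are in Section 6. Sections 7 and 8 cover related work and open problems. The appendix treats the remaining cases of the classification.

## 2. PRELIMINARIES

We follow the terminology of [10]. We write $[k]$ for $\{1,\dots,k\}$ and $\log$ for the binary logarithm.

### 2.1 Databases and Queries

An *entity schema* $\mathbf S$ is a finite set of relation symbols of positive arity, with a distinguished unary symbol $\eta$. An *instance* $I$ is a finite set of facts over $\mathbf S$. Its *entities* are the constants $e$ with $\eta(e)\in I$. We denote the set of entities by $E$, and assume that $n=|E|\ge1$. A *training instance* is a pair $(I,\lambda)$ with $\lambda:E\to\{-1,1\}$.

The schema is part of the input. We denote the input size by $N\ge2$ and the maximal arity by $r$. Symbols with empty relations can be deleted, so we may assume $r\le N$.

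A *feature query*, or simply a *query*, is a CQ $\pi(x)\leftarrow\phi_1,\dots,\phi_j$ without constants, where the head variable $x$ occurs in some atom $\phi_i$. It *selects* an entity $e$ if some homomorphism from $\pi$ to $I$ maps $x$ to $e$. We use two languages.

- $\mathrm{CQ}_{\mathrm{sjf}}$ consists of the *self-join-free* queries, which use each relation symbol at most once.
- $\mathrm{CQ}[m]$ consists of the queries with at most $m$ atoms, not counting the atom $\eta(x)$.

Let $\chi_\pi\in\{0,1\}^E$ be the indicator vector of the entities that $\pi$ selects. We call $\pi$ *trivial* if $\chi_\pi$ is constant. A query is *connected* if the incidence graph of its atoms and variables is connected.

If a query selects some entity, then all its components away from $x$ are satisfied in $I$ and can be deleted. This gives the following.

FACT 2.1. *In either language, each nontrivial query has the same vector as some connected query of that language.*

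### 2.2 Separability

A *statistic* is a sequence $(\pi_1,\dots,\pi_j)$ of queries. It assigns to an entity $e$ the vector $\mathbf a(e)\in\{-1,1\}^j$ with entries $2\chi_{\pi_i}(e)-1$. The problem *$(\mathrm{Lin},\mathbf{QL})$-separability* asks whether there are a statistic in the language $\mathbf{QL}$, weights $\mathbf w$ and a threshold $w_0$ such that $\mathbf a(e)\cdot\mathbf w\ge w_0$ holds exactly for the entities with $\lambda(e)=1$.

The *feature space* $V(I,\mathbf{QL})\subseteq\mathbb R^E$ is the linear span of the vectors $\chi_\pi$ for $\pi\in\mathbf{QL}$. It contains the all-ones vector $\mathbf 1$, which is the vector of $\eta(x)$. A vector $v$ *separates* $\lambda$ if $\lambda(e)v(e)\ge1$ for all $e\in E$. By shifting the threshold slightly and scaling, we get the following.

FACT 2.2. *A training instance $(I,\lambda)$ is separable if and only if some vector in $V(I,\mathbf{QL})$ separates $\lambda$.*

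Suppose that we have a list of queries, together with their vectors, that spans the feature space. Gaussian elimination extracts a basis of at most $n$ queries. Linear programming then decides separability and finds the weights. Both steps take time polynomial in the size of the list.

### 2.3 Complexity Assumptions

ETH asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. By the sparsification lemma [9], ETH implies that, for some $\delta>0$, 3-SAT with $s$ clauses cannot be solved in time $O(2^{\delta s})$.

In *multicolored clique*, the vertices of a graph are partitioned into $\ell$ classes, and we seek a clique with one vertex from each class. This problem is W[1]-hard with parameter $\ell$ [6].

## 3. COMPLEXITY RESULTS

Let $u,m\in\{0,1,\dots,\infty\}$ and $r\in\{2,3,\dots,\infty\}$. We denote by $\mathrm{Sep}(u,m,r)$ the restriction of $(\mathrm{Lin},\mathrm{CQ}_{\mathrm{sjf}})$-separability to schemas with at most $u$ unary symbols besides $\eta$, at most $m$ non-unary symbols, and arity at most $r$. The value $\infty$ means that no bound is imposed. In this notation, Theorem 5.2 of [10] says that $\mathrm{Sep}(\infty,\infty,\infty)$ is $\Sigma_2^P$-complete.

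THEOREM 3.1. *The complexity of $\mathrm{Sep}(u,m,r)$ is as follows.*

1. *If $m=0$, or if $u$, $m$ and $r$ are all finite, then it is in P.*
2. *If $u<\infty$, $1\le m<\infty$ and $r=\infty$, or if $(u,m,r)=(\infty,1,2)$, then it is solvable in time $N^{O(\log^2N)}$. Under ETH, it is not solvable in time $N^{o(\log N)}$.*
3. *If $u=\infty$, $1\le m<\infty$ and $(m,r)\ne(1,2)$, then it is NP-complete.*
4. *If $m=\infty$, then it is $\Sigma_2^P$-complete.*

Table 1 shows that the four cases are exhaustive.

| | $u<\infty,\ r<\infty$ | $u<\infty,\ r=\infty$ | $u=\infty,\ r=2$ | $u=\infty,\ r\ge3$ |
|---|---|---|---|---|
| $m=0$ | P | P | P | P |
| $m=1$ | P | quasi-polynomial | quasi-polynomial | NP-complete |
| $2\le m<\infty$ | P | quasi-polynomial | NP-complete | NP-complete |
| $m=\infty$ | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete |

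Table 1: The complexity of $\mathrm{Sep}(u,m,r)$

Most of the work goes into Part 2, and our bounds for it also apply to queries with self joins.

THEOREM 3.2. *Given $m\ge1$ and a training instance, $(\mathrm{Lin},\mathrm{CQ}[m])$-separability can be decided in deterministic time $N^{O(m\log(n+1)\log(2mr))}$. On a "yes" instance, the algorithm also outputs a statistic with at most $n$ queries and a separating classifier. The same holds for $\mathrm{CQ}[m]\cap\mathrm{CQ}_{\mathrm{sjf}}$.*

THEOREM 3.3. *Under ETH, there is a constant $\varepsilon>0$ such that the following hold.*

1. *For every $m\ge1$, neither $(\mathrm{Lin},\mathrm{CQ}[m])$-separability nor $\mathrm{Sep}(0,m,\infty)$ is solvable in time $O(N^{\varepsilon m\log N})$.*
2. *$\mathrm{Sep}(\infty,1,2)$ is not solvable in time $O(N^{\varepsilon\log N})$.*

*Unconditionally, each of these problems is W[1]-hard when the parameter is the number of entities.*

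The two theorems answer the question of Barceló et al. [1].

COROLLARY 3.4. *Fix $m\ge1$. Then $(\mathrm{Lin},\mathrm{CQ}[m])$-separability is neither NP-hard nor coNP-hard, unless every problem in NP has a quasi-polynomial-time algorithm. It is not in P, unless FPT = W[1].*

Part 2 of Theorem 3.1 follows from Proposition 5.1 below and Theorem 3.3. Parts 1, 3 and 4 are proved in the appendix.

## 4. SPANNING THE FEATURE SPACE

In this section we work with an abstraction of conjunctive features. A *profile system* consists of a set $U$ of $k$ *conditions* and, for each entity $e\in E$, a possibly empty family $\mathcal P_e$ of subsets of $U$. The members of these families are called *profiles*. For $T\subseteq U$, define $\chi_T\in\{0,1\}^E$ by
$$\chi_T(e)=1\iff T\subseteq\sigma\text{ for some }\sigma\in\mathcal P_e .$$
In our applications, a profile records the conditions that hold in one tuple of a join. We show that few of the $2^k$ vectors $\chi_T$ suffice to span them all.

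### 4.1 Combinations of Monotone CNF Formulas

Let $W$ be a finite set, and let $\mathcal T$ be a family of subsets of $W$. For $Z\subseteq W$, let $h_{\mathcal T}(Z)$ be $1$ if $Z$ meets every member of $\mathcal T$, and $0$ otherwise. Let $\mathrm{NOR}(Z)$ be $1$ if $Z=\emptyset$, and $0$ otherwise.

LEMMA 4.1. *Let $W\neq\emptyset$, and let $\mathcal T_1,\dots,\mathcal T_n$ be families of subsets of $W$ whose members have size at most $w$. If $\mathrm{NOR}$ is a real linear combination of $1,h_{\mathcal T_1},\dots,h_{\mathcal T_n}$, then $|W|\le w\log(n+1)$.*

PROOF. We have $w>0$, since otherwise every $h_{\mathcal T_i}$ is constant. Put $p=2^{1/w}-1$. We identify $Z$ with its indicator vector $(z_a)_{a\in W}$. Each real function $f$ of $Z$ then has a unique multilinear expansion $\sum_{S\subseteq W}\hat f(S)\prod_{a\in S}z_a$. Define
$$\|f\|=\sum_{S\subseteq W}|\hat f(S)|\,p^{|S|}.$$

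We claim that if the members of $\mathcal T$ have size at most $w$, then $h_{\mathcal T}$ has integer coefficients and $\|h_{\mathcal T}\|\le1$. We use induction on the number of members. If $\mathcal T$ is empty, then $h_{\mathcal T}=1$. If $\emptyset\in\mathcal T$, then $h_{\mathcal T}=0$. Otherwise, take a member $\{a_1,\dots,a_s\}$ and split according to the first $a_j$ that lies in $Z$:
$$h_{\mathcal T}=\sum_{j=1}^{s}z_{a_j}\prod_{i<j}(1-z_{a_i})\cdot h_{\mathcal T^{j}},\qquad
\mathcal T^{j}=\{t\setminus\{a_1,\dots,a_{j-1}\}: t\in\mathcal T,\ a_j\notin t\}.$$
Each $\mathcal T^j$ has fewer members than $\mathcal T$, and $h_{\mathcal T^j}$ does not involve $z_{a_1},\dots,z_{a_j}$. So each summand is multilinear with integer coefficients, and
$$\|h_{\mathcal T}\|\le\sum_{j=1}^s p(1+p)^{j-1}=(1+p)^s-1\le1 .$$
This proves the claim.

Every monomial has a nonzero coefficient in $\mathrm{NOR}=\prod_{a\in W}(1-z_a)$. Hence, every nonconstant monomial has a nonzero coefficient in some $h_{\mathcal T_i}$. That coefficient is an integer, so its absolute value is at least $1$. Therefore,
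$$2^{|W|/w}-1=\sum_{\emptyset\ne S\subseteq W}p^{|S|}\le\sum_{i=1}^n\|h_{\mathcal T_i}\|\le n,$$
and the lemma follows. $\square$

The bound is attained whenever $n=2^\ell-1$. To see this, partition $W$ into blocks $t_1,\dots,t_\ell$ of size $w$, and expand $\mathrm{NOR}=\prod_i(1-h_{\{t_i\}})$.

### 4.2 The Spanning Theorem

Given a profile system, put
$$d=\lceil\log(n+1)\cdot\ln(k+1)\rceil .$$
A set $T\subseteq U$ is *basic* if it is the intersection of at most $d$ profiles, which may belong to different entities. The intersection of no profiles is $U$.

THEOREM 4.2. *In a profile system, every vector $\chi_T$ is a linear combination of the vectors of the basic sets.*

PROOF. Let $\alpha\in\mathbb R^E$ be orthogonal to the vectors of all basic sets, and put $F(T)=\alpha\cdot\chi_T$. It suffices to prove that $F$ is identically zero. Suppose otherwise, and let $X$ be an inclusion-maximal set with $F(X)\ne0$. We will show that $X$ is basic, which is a contradiction. Write $L=\log(n+1)\ge1$.

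Consider any nonempty $W\subseteq U\setminus X$. For each entity $e$, let
$$\mathcal T_e=\{W\setminus\sigma:\sigma\in\mathcal P_e,\ X\subseteq\sigma\}.$$
For $Z\subseteq W$, a profile $\sigma$ contains $X\cup Z$ exactly when it contains $X$ and $Z$ is disjoint from $W\setminus\sigma$. Hence, $\chi_{X\cup Z}(e)=1-h_{\mathcal T_e}(Z)$. By the maximality of $X$,
$$F(X)\cdot\mathrm{NOR}(Z)=F(X\cup Z)=\sum_{e\in E}\alpha_e\bigl(1-h_{\mathcal T_e}(Z)\bigr).$$
As $F(X)\neq0$, Lemma 4.1 shows that some $\mathcal T_e$ has a member of size at least $|W|/L$. In other words,
$$\text{some profile }\sigma\supseteq X\text{ satisfies }|W\cap\sigma|\le(1-1/L)\,|W|.\tag{1}$$

Start with $W_0=U\setminus X$. As long as $W_j$ is nonempty, apply (1) to it to obtain a profile $\sigma_{j+1}$, and put $W_{j+1}=W_j\cap\sigma_{j+1}$. Then $|W_j|\le k\exp(-j/L)$. Since $k\exp(-d/L)\le k/(k+1)<1$, we reach $W_j=\emptyset$ for some $j\le d$.

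Each $\sigma_i$ contains $X$, and each element outside $X$ is missing from some $\sigma_i$. Thus $X=\sigma_1\cap\dots\cap\sigma_j$, and $X$ is basic. $\square$

## 5. UPPER BOUNDS

We now use Theorem 4.2 to produce short lists of queries that span the feature space. By Section 2.2, this suffices both for deciding separability and for constructing a classifier.

### 5.1 Proof of Theorem 3.2

If $x$ occurs only in the atom $\eta(x)$, then the query is trivial. Otherwise, deleting that atom does not change the vector of the query. So the feature space is spanned by $\mathbf 1$ and the vectors of queries that have at most $m$ atoms in total.

A *skeleton* is a sequence $(R_1,\dots,R_j)$ of relation symbols, with $1\le j\le m$, in which one argument position is marked. Fix a skeleton. Let $P$ be its set of positions, so that $|P|\le mr$, and let $U=P\times P$.

A set $T\subseteq U$ defines a query $\pi_T$ with one atom for each $R_i$. Two positions hold the same variable if and only if they are connected in the undirected graph on $P$ with edge set $T$. The head variable is the one in the marked position. Up to renaming variables, every query with at most $m$ atoms arises in this way from some skeleton.

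A *match* of an entity $e$ is a sequence of facts of $I$, with symbols $R_1,\dots,R_j$, that has $e$ in the marked position. Its profile is the set of pairs of positions that hold equal constants. Let $\mathcal P_e$ consist of the profiles of the matches of $e$. The query $\pi_T$ selects $e$ exactly when some match of $e$ satisfies all the equalities in $T$. That is, $\chi_{\pi_T}=\chi_T$.

The algorithm lists $\eta(x)$ and, for every skeleton, the queries $\pi_T$ with $T$ basic. By Theorem 4.2, this list spans $V(I,\mathrm{CQ}[m])$.

There are at most $m\cdot N^m\cdot mr=N^{O(m)}$ skeletons. Each has at most $N^m$ matches over all entities, and hence at most $(N^m+1)^d$ basic sets. Since $k\le(mr)^2$, we have $d=O(\log(n+1)\log(2mr))$. The vector of a listed query is computed by scanning the matches. The total time is therefore $N^{O(m\log(n+1)\log(2mr))}$.

For $\mathrm{CQ}[m]\cap\mathrm{CQ}_{\mathrm{sjf}}$, we use only the skeletons whose symbols are distinct. $\square$

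### 5.2 Queries without Self Joins

PROPOSITION 5.1. *The following problems are solvable in time $N^{O(\log(n+1)\log N)}$.*

1. *$\mathrm{Sep}(u,m,\infty)$, for fixed finite $u$ and $m$.*
2. *$\mathrm{Sep}(\infty,1,2)$.*

PROOF. **Part 1.** A self-join-free query has at most $u+m+1$ atoms, so Theorem 3.2 applies.

**Part 2.** Let $R$ be the binary symbol, and let $\mathcal A$ be the set of unary symbols, including $\eta$. The *type* of a constant $c$ is $\mathrm{tp}(c)=\{A\in\mathcal A:A(c)\in I\}$.

By Fact 2.1, we need only consider connected queries. Such a query has one of four *shapes*: its non-unary part is empty, $R(x,x)$, $R(x,y)$ or $R(y,x)$. It applies a set $B\subseteq\mathcal A$ of symbols to $x$, and a set $T\subseteq\mathcal A\setminus B$ to $y$. In the first two shapes, $T=\emptyset$.

Fix a shape, and denote the vector of this query by $\chi_{B,T}$, where an empty body is read as $\mathbf 1$. Then $\chi_{B,T}(e)$ equals $\chi_{\emptyset,T}(e)$ if $B\subseteq\mathrm{tp}(e)$, and equals $0$ otherwise.

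We first show that $\chi_{B,T}$ is spanned by the vectors $\chi_{B',T}$ with $B'\subseteq B$ and $|B'|\le\log n$. Let $\alpha$ be orthogonal to these vectors. Put $\beta_e=\alpha_e\chi_{\emptyset,T}(e)$ and
$$G(B')=\alpha\cdot\chi_{B',T}=\sum_{e:\,B'\subseteq\mathrm{tp}(e)}\beta_e .$$
Suppose that $G(B)\ne0$, and take a minimal $B_0\subseteq B$ with $G(B_0)\ne0$. For each $C\subseteq B_0$, inclusion–exclusion gives
$$\sum_{e:\,\mathrm{tp}(e)\cap B_0=C}\beta_e=\sum_{C\subseteq B'\subseteq B_0}(-1)^{|B'\setminus C|}\,G(B')=\pm G(B_0)\ne0 .$$
So every subset of $B_0$ equals $\mathrm{tp}(e)\cap B_0$ for some entity $e$. This implies $|B_0|\le\log n$, contrary to the choice of $\alpha$.

It therefore suffices to go over the $N^{O(\log(n+1))}$ sets $B$ of size at most $\log n$. For each of them, the first two shapes contribute one query each. For the shape $R(x,y)$, take the profile system with $U=\mathcal A\setminus B$ and
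$$\mathcal P_e=\begin{cases}\{\mathrm{tp}(c)\cap U:R(e,c)\in I\}&\text{if }B\subseteq\mathrm{tp}(e);\\ \emptyset&\text{otherwise.}\end{cases}$$
Its vectors are exactly the $\chi_{B,T}$ for $T\subseteq U$. It has at most $N$ profiles and at most $N$ conditions, so Theorem 4.2 yields $N^{O(\log(n+1)\log N)}$ spanning queries. The shape $R(y,x)$ is symmetric. $\square$

## 6. LOWER BOUNDS

This section proves Theorem 3.3. We fix $m\ge1$. We first encode a selection problem in a vector space, and then realize that space as a feature space.

### 6.1 Conflict-Free Selection

An instance of *conflict-free selection* consists of the following.

- A finite set $Y$ of *items*.
- A set of ordered pairs of distinct items, called *conflicts*.
- A family $C_{i,a}$ of subsets of $Y$ for each $i\in[\ell]$ and $a\in[m]$, where $\ell\ge1$.

A *solution* picks one set from each $C_{i,a}$ so that the union of the picked sets does not contain both items of any conflict.

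We add $\ell$ new items $\tau_1,\dots,\tau_\ell$, called *tags*, and insert $\tau_i$ into every member of $C_{i,1}$. Tags take part in no conflict, so they do not affect the existence of a solution.

A *box* is a tuple $(B_1,\dots,B_m)$ of families of subsets of $Y$. A tuple $\mathbf T=(T_1,\dots,T_m)$ of subsets of $Y$ *passes* the box if each $B_a$ has a member disjoint from $T_a$. We use two kinds of boxes.

- For $i\in[\ell]$, the box $G_i$ is $(C_{i,1},\dots,C_{i,m})$.
- For each conflict $(y,y')$ and all $a,a'\in[m]$, there is a *conflict box* $(\{t_1\},\dots,\{t_m\})$. Starting from empty sets, we insert $y$ into $t_a$ and $y'$ into $t_{a'}$. A tuple $\mathbf T$ passes this box if and only if $y\notin T_a$ and $y'\notin T_{a'}$.

There is one entity $e_S$ for each $S\subseteq[\ell]$, with the label $\lambda(e_S)=(-1)^{|S|}$. The *boxes of $e_S$* are all the conflict boxes and the boxes $G_i$ with $i\in S$. Let $v_{\mathbf T}(e)$ be $1$ if $\mathbf T$ passes some box of $e$, and $0$ otherwise. Let $V^*$ be the span of $\mathbf 1$ and all the vectors $v_{\mathbf T}$.

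LEMMA 6.1. *Some vector in $V^*$ separates $\lambda$ if and only if the selection instance has a solution.*

PROOF. For $J\subseteq[\ell]$, let $o_J(e_S)$ be $1$ if $S\cap J\ne\emptyset$, and $0$ otherwise. If $\mathbf T$ passes a conflict box, then $v_{\mathbf T}=\mathbf 1$. Otherwise, $v_{\mathbf T}=o_J$ for $J=\{i:\mathbf T\text{ passes }G_i\}$.

**The "if" direction.** Let $M$ be the union of the sets picked by a solution. Given $J\subseteq[\ell]$, put
$$T_1=\dots=T_m=(Y\setminus M)\cup\{\tau_i:i\notin J\}.$$
This tuple passes no conflict box, because $M$ contains no conflict. For $i\in J$, it passes $G_i$ by means of the picked sets. For $i\notin J$, it does not pass $G_i$, because every member of $C_{i,1}$ contains $\tau_i$. Hence, $o_J\in V^*$ for every $J$.

The vectors $\mathbf 1-o_J$ are the $2^\ell$ multilinear monomials in the indicators of the events $i\notin S$. They form a basis of $\mathbb R^E$. In particular, $\lambda$ itself lies in $V^*$.

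**The "only if" direction.** Assume that there is no solution. Suppose that $\mathbf T$ passes every $G_i$, and pick sets $t_{i,a}\in C_{i,a}$ disjoint from $T_a$. These do not form a solution, so some conflict $(y,y')$ has $y\in t_{i,a}$ and $y'\in t_{i',a'}$ for suitable indices. Then $y\notin T_a$ and $y'\notin T_{a'}$, so $\mathbf T$ passes a conflict box.

Consequently, each $v_{\mathbf T}$ is either $\mathbf 1$ or $o_J$ with $J\ne[\ell]$. For each of these vectors there is an index $i$ such that the entry at $e_S$ does not depend on whether $i\in S$. Such a vector is orthogonal to $\lambda$. So $\lambda\cdot v=0$ for all $v\in V^*$, whereas a separating vector satisfies $\lambda\cdot v\ge2^\ell$. $\square$

### 6.2 Realization by a Database

Let $\Gamma\ge2$ be an upper bound on the sizes of the families $C_{i,a}$.

LEMMA 6.2. *There are instances with the entities $e_S$ and the following properties. Each has size at most $2^\ell\,\Gamma\cdot\mathrm{poly}(|Y|,\log\Gamma)$, and can be constructed in time polynomial in this bound.*

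1. *An instance $I$ over $\eta$ and $m$ non-unary symbols, with $V(I,\mathrm{CQ}[m])=V(I,\mathrm{CQ}_{\mathrm{sjf}})=V^*$.*
2. *For $m=1$, an instance $I'$ over unary symbols and one binary symbol, with $V(I',\mathrm{CQ}_{\mathrm{sjf}})=V^*$.*

PROOF. **Part 1.** The schema has the symbols $\eta,R_1,\dots,R_m$. Each $R_a$ has a *key position* and one position for each item. The symbol $R_1$ also has an *entity position*.

Besides the facts $\eta(e)$, the instance consists of *branches*. Each branch belongs to one entity $e$ and has its own fresh constant $b$. All its facts hold $b$ in the key position, and its $R_1$-facts hold $e$ in the entity position. An entity $e$ has the following branches.

- An *ordinary branch* for each box $(B_1,\dots,B_m)$ of $e$. It has one $R_a$-fact for each $a\in[m]$ and $t\in B_a$. In the position of an item $y$, this fact holds $b$ if $y\notin t$. If $y\in t$, it holds a *private* constant that occurs nowhere else.
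- A *padding branch* for each $a\in[m]$. It has one $R_c$-fact for each $c\ne a$, with $b$ in all item positions.

There are at most $m^2|Y|^2$ conflict boxes, and $\ell\le|Y|$. So the size bound holds.

*Queries that omit a symbol are trivial.* In $I$, the relation $\eta$ and the entity position hold only entities, and entities occur nowhere else. Suppose that $\pi$ omits $R_a$ and selects some entity through a homomorphism $\mu$. Let $e$ be any entity, and let $b$ be the constant of its padding branch for $a$. Map a variable $z$ to $e$ if $\mu(z)$ is an entity, and to $b$ otherwise. This is a homomorphism, so $\pi$ selects $e$.

*The form of nontrivial queries.* Call a query *complete* if it is connected, it consists of exactly one atom for each of $R_1,\dots,R_m$, and $x$ occurs only in the entity position. Complete queries belong to both languages.

Let $\pi$ be a nontrivial query of either language. By Fact 2.1, we may assume that it is connected. It uses every $R_a$, and so it has exactly one atom for each $R_a$. All its other atoms are $\eta$-atoms.

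A homomorphism that selects an entity maps $x$, and every variable of an $\eta$-atom, to an entity. Hence, within the $R_a$-atoms, these variables can occur only in the entity position. By connectivity, each of them does occur there, so they all equal $x$. After deleting $\eta(x)$, the query is complete.

*The vectors of complete queries.* Let $\pi$ be complete. A variable is *repeated* if it has at least two occurrences in the body. Let $T_a$ be the set of items whose position in the $R_a$-atom holds a repeated variable. We claim that $\chi_\pi=v_{\mathbf T}$.

The atoms of $\pi$ are connected through key and item positions, and each constant in such a position lies in only one branch. So a homomorphism with $x\mapsto e$ maps all the atoms into a single branch of $e$. This branch is ordinary, since a padding branch lacks one of the symbols. A repeated variable cannot be mapped to a private constant. Therefore, the $R_a$-atom is mapped to the fact of a set $t\in B_a$ that is disjoint from $T_a$. Thus $\mathbf T$ passes the box of the branch.

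Conversely, suppose that $\mathbf T$ passes a box of $e$ by means of sets $t_a\in B_a$. In the corresponding $m$ facts, every position of a repeated variable holds $b$. Mapping the atoms to these facts is therefore a homomorphism with $x\mapsto e$. This proves the claim.

Finally, every tuple $\mathbf T$ arises from a complete query. Put one variable $z$ in all key positions and, in each $R_a$-atom, in the positions of the items of $T_a$. Fill the remaining positions with distinct variables. It follows that both feature spaces equal $V^*$.

**Part 2.** The schema has $\eta$, a binary symbol $R$, and a unary symbol $A_y$ for each item $y$. For each entity $e$, each box $(B_1)$ of $e$ and each $t\in B_1$, take a fresh constant $b$. Add the fact $R(e,b)$, and the facts $A_y(b)$ for all $y\notin t$.

Apart from $\eta(x)$, a nontrivial connected query without self joins consists of $R(x,z)$ and the atoms $A_y(z)$ for $y$ in some set $T\subseteq Y$. For every $T$, the vector of this query is $v_{(T)}$. $\square$

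### 6.3 Proof of Theorem 3.3

By Fact 2.2 and Lemmas 6.1 and 6.2, conflict-free selection reduces to each problem in the theorem. For $\mathrm{Sep}(\infty,1,2)$ we take $m=1$.

**Lower bounds under ETH.** Let $\varphi$ be a 3-CNF formula with $s$ clauses, and put $\ell=\lceil\sqrt{s/m}\,\rceil$. Distribute the clauses into $m\ell$ groups of at most $\ell$ clauses each, indexed by $[\ell]\times[m]$.

The items are the literals, and the conflicts are the pairs of complementary literals. The family $C_{i,a}$ consists of the sets obtained by picking one literal from each clause of group $(i,a)$. A solution exists if and only if $\varphi$ is satisfiable.

We can take $\Gamma=3^\ell$. So the training instance is constructed in time $2^{O(\sqrt s)}$, and for large $s$ its size satisfies
$$N\le6^\ell\cdot\mathrm{poly}(s)\le2^{3\sqrt{s/m}} .$$
An algorithm with running time $O(N^{\varepsilon m\log N})$ would then decide $\varphi$ in time $O(2^{9\varepsilon s})$. For $\varepsilon=\delta/9$, with $\delta$ as in Section 2.3, this contradicts ETH. Note that $\varepsilon$ does not depend on $m$.

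**W[1]-hardness.** Take an instance of multicolored clique with $\ell$ classes. The items are the vertices, and the conflicts are the pairs of distinct nonadjacent vertices. Let $C_{i,1}$ consist of the singletons of the $i$th class, and let $C_{i,a}=\{\emptyset\}$ for $a>1$. The solutions are exactly the multicolored cliques. The training instance has $2^\ell$ entities, and the construction time is $2^{O(\ell)}$ times a polynomial in the size of the graph. $\square$

## 7. RELATED WORK

The closest work is that of Kimelfeld and Ré [10, 11] and of Barceló et al. [1]. From the former we take the framework, membership in $\Sigma_2^P$, and the arguments for the polynomial cases of Theorem 3.1. Their $\Sigma_2^P$-hardness proof also attaches branches to entities and adds auxiliary branches to neutralize unintended queries. We reuse that device in Lemma 6.2. Besides bounding the number of atoms, Barceló et al. study bounded hypertree width, a bounded number of features, and approximate separability. Their algorithm for $\mathrm{CQ}[m]$ goes over all queries of the language, which Theorem 4.2 allows us to avoid.

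In the related *fitting* problem, a single query must select all positive examples and no negative ones. For CQs, this problem is coNEXPTIME-complete [3, 18]. Size-bounded versions have been studied in inductive logic programming [7], and recent work considers extremal fitting queries [4] and bag semantics [2]. An intersection of profiles in Section 5.1 is a least general generalization in the sense of Plotkin [17]. A fitting query must generalize all the positive examples. In contrast, Theorem 4.2 shows that generalizations of polylogarithmically many matches suffice when features are combined linearly.

Several proof ingredients have precedents. The clause-by-clause expansion in Lemma 4.1 is familiar from Håstad's switching lemma [8], and Mansour [14] bounded sums of Fourier coefficients of bounded-width formulas. The last step of Theorem 4.2 is the standard greedy covering argument [13]. Knop et al. [12] likewise combine bounds on multilinear expansions with covering arguments, in their work on AND-functions. The bound $|B_0|\le\log n$ in Proposition 5.1 is a classical observation from zero testing of sparse polynomials [5]. Grouping a formula into blocks of square-root size to obtain quasi-polynomial hardness goes back to Megiddo and Vishkin [15]; see also Papadimitriou and Yannakakis [16].

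## 8. CONCLUDING REMARKS

We have classified separability without self joins under all bounds on the number and arity of the relation symbols. We have also shown that, under ETH, separability with a fixed number of atoms lies strictly between P and NP-hardness. Two questions remain.

**The exact exponent.** For fixed $m$, our upper bound is $N^{O(\log^2N)}$ and our lower bound is $N^{\Omega(\log N)}$. Lemma 4.1 is tight, and the extra factor comes from the greedy step of Theorem 4.2. We do not know whether that theorem holds with $d=O(\log N)$. If it does, the two bounds match.

**Fixed numbers of atoms and entities.** By Theorem 3.3, the exponent must grow with the number $n$ of entities, unless FPT = W[1]. It would be interesting to know whether it can be bounded by a polylogarithmic function of $n$ alone, independently of the arity.

## APPENDIX

## A. ADDITIONAL PROOFS

Both hardness reductions below have just two entities, $e^+$ and $e^-$, with opposite labels. By Fact 2.2, such an instance is separable if and only if some query is nontrivial.

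### A.1 Proof of Theorem 3.1, Part 1

If $u$, $m$ and $r$ are finite, then there are boundedly many self-join-free queries up to renaming variables. Each is evaluated in polynomial time, so Section 2.2 applies.

If $m=0$, then a connected query is a conjunction of unary atoms on $x$. So every vector in the feature space is constant on the entities of each type. For each type $\sigma$ of an entity, consider the query $\bigwedge_{A\in\sigma}A(x)$. It selects the entities whose type contains $\sigma$. When types are ordered by size, these queries give a triangular matrix with unit diagonal. Hence, they span all vectors that are constant on each type. The instance is thus separable if and only if entities of equal type have equal labels. $\square$

### A.2 Proof of Theorem 3.1, Part 3

For membership in NP, guess at most $n$ connected self-join-free queries and compute their vectors. Then test by linear programming whether their span contains a separating vector. Each query has polynomial size. Either its only variable is $x$, or all its variables occur in its at most $m$ non-unary atoms. So it can be evaluated in time $N^{O(m)}$.

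It remains to prove that $\mathrm{Sep}(\infty,1,3)$ and $\mathrm{Sep}(\infty,2,2)$ are NP-hard.

**Reduction.** Let $\varphi$ be a CNF formula with at least one clause. We view clauses as nonempty sets of literals. The schema has a unary symbol $A_v$ for each variable $v$. A *branch* of an entity $e$ for a set $K$ of literals has fresh constants $c$ and $c'$, and the following facts.

- $R(e,c,c')$ in the ternary version, or $R(e,c)$ and $R'(c,c')$ in the binary version.
- $A_v(c)$ for every variable $v$ with $v\notin K$.
- $A_v(c')$ for every variable $v$ with $\neg v\notin K$.

The entity $e^-$ has one branch for each clause of $\varphi$. The entity $e^+$ has a single branch, for $K=\emptyset$.

**Correctness.** The constants come in three disjoint sorts: entities, constants $c$ and constants $c'$. Each position of $R$ and $R'$ holds only one sort. Hence, apart from $\eta(x)$, a nontrivial connected self-join-free query consists of the following atoms.

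- $R(x,z,z')$ in the ternary version, or $R(x,z)$ and $R'(z,z')$ in the binary version.
- $A_v(z)$ for $v\in P$ and $A_v(z')$ for $v\in Q$, where $P$ and $Q$ are disjoint sets of variables of $\varphi$.

In the binary version the atom $R'(z,z')$ may be absent. In that case $Q=\emptyset$, and adding the atom does not change the result.

For all disjoint $P$ and $Q$, this query selects $e^+$. It selects $e^-$ if and only if some clause contains no literal from $P\cup\{\neg v:v\in Q\}$. So a nontrivial query exists exactly when some consistent set of literals meets every clause, that is, when $\varphi$ is satisfiable. $\square$

### A.3 Proof of Theorem 3.1, Part 4

Membership follows from Theorem 5.2 of [10]. We prove that $\mathrm{Sep}(0,\infty,2)$ is $\Sigma_2^P$-hard. The following problem is $\Sigma_2^P$-complete [19]: given a 3-CNF formula $\varphi$ and a subset $X$ of its variables, decide whether some assignment to $X$ has no extension that satisfies $\varphi$.

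**Reduction.** We first define an instance $I^-$. It uses the constant $e^-$, the pairs $\langle v,b\rangle$ of a variable and a bit, and the pairs $\langle K,s\rangle$ of a clause and a satisfying assignment to the variables of that clause. Its facts are the following.

- $\eta(e^-)$.
- $C_K(e^-,\langle K,s\rangle)$ for each pair $\langle K,s\rangle$.
- $P_{K,v}(\langle K,s\rangle,\langle v,s(v)\rangle)$ for each pair $\langle K,s\rangle$ and each variable $v$ of $K$.
- $D_v(e^-,\langle v,1\rangle)$ and $D_v(\langle v,0\rangle,e^-)$ for each $v\in X$.

Let $\rho$ map $e^-$ to $e^+$, each $\langle v,b\rangle$ to a new constant $v$, and each $\langle K,s\rangle$ to a new constant $K$. Put $I^+=\rho(I^-)$ and $I=I^-\cup I^+$. Extended by the identity on the constants of $I^+$, the map $\rho$ is a homomorphism from $I$ to $I^+$.

The instance $I^+$ has two facts for each $D_v$, namely $D_v(e^+,v)$ and $D_v(v,e^+)$. It has exactly one fact for every other symbol.

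**Correctness.** For an assignment $\theta:X\to\{0,1\}$, obtain $I_\theta$ from $I^+$ by keeping just one fact of each $D_v$. We keep $D_v(e^+,v)$ if $\theta(v)=1$, and $D_v(v,e^+)$ otherwise. Reading the constants of $I_\theta$ as variables, with $e^+$ as the head, gives a self-join-free query $\pi_\theta$. This query selects $e^+$.

We claim that $\pi_\theta$ selects $e^-$ if and only if $\theta$ extends to a satisfying assignment. A homomorphism with $e^+\mapsto e^-$ must map each clause $K$ to some pair $\langle K,s_K\rangle$. It must then map each variable $v$ of $K$ to $\langle v,s_K(v)\rangle$. It must also map each $v\in X$ to $\langle v,\theta(v)\rangle$. So the assignments $s_K$ agree with each other and with $\theta$. Conversely, a satisfying extension of $\theta$ defines such a homomorphism.

If some $\theta$ has no satisfying extension, then $\pi_\theta$ is nontrivial, and the instance is separable.

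Suppose instead that every $\theta$ has a satisfying extension, and let $\pi$ be any self-join-free query. If $\pi$ selects $e^-$, then composing with $\rho$ shows that it selects $e^+$. If $\pi$ selects $e^+$ through a homomorphism $\mu$, then $\rho\circ\mu$ maps $\pi$ into $I^+$. Its image contains at most one fact of each $D_v$, so it lies in some $I_\theta$. By the claim, $I_\theta$ has a homomorphism to $I$ with $e^+\mapsto e^-$, and hence $\pi$ selects $e^-$. Every self-join-free query is therefore trivial, and the instance is not separable. $\square$
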